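# A SHORT PROOF OF THE CONVERGENCE OF SUCCESSIVE APPROXIMATIONS IN AVERAGE REWARD MARKOVIAN DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper deals with Markovian decision processes having a Borel state space, a compact metric action space, a bounded upper semi-continuous reward $r$ and a weakly continuous transition law $q$. The criterion is the long-run average reward, and the associated functional equation is

$$g+v(s)=Tv(s):=\max_{a\in A}\Big\{r(s,a)+\int_S v(s')\,q(ds'\mid s,a)\Big\},\qquad s\in S. \tag{1}$$

Our aim is a simpler proof of the results of Iwamoto [4]. We take his Theorem 4 as the main one. It says that White's successive approximations [11] converge uniformly to a solution of (1), provided that after a fixed number $m$ of steps the system is in a fixed state $s_0$ with probability at least $\alpha>0$, from every initial state and under all decision rules. We also prove his other three theorems, keep his numbering, and assume none of his lemmas.

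The hypothesis needs a comment. In [4] it is written for $m$ actions, but the proof there exchanges an infimum with an integral, which requires each action to be allowed to depend on the current state. We adopt that meaning. For $m=1$ the two readings agree. With actions fixed in advance the theorem is false already for $m=2$, as we show by an example.

The shortest earlier proofs known to us for general $m$ contract the span $\sup u-\inf u$. See White [11], Federgruen, Schweitzer and Tijms [2], Puterman [9, §8.5] and, for a recent account, Zurek and Chen [12, §5.1]. Such a proof combines an upper and a lower estimate, taken at different states. It then either sums the differences of successive iterates, or finds a fixed point of $T^m$ modulo constants and transfers it to $T$.

We use instead the operator

$$Lu=T^mu-\alpha u(s_0).$$

One upper estimate, at a single state, shows that $L$ is a contraction in the ordinary supremum norm. Up to additive constants, every $m$-th term of White's sequence is an iterate of $L$, and the theorem follows from Banach's principle. No seminorm, quotient space, summation or transfer of a fixed point is needed, and the same lemma gives Theorem 3.

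For $m=1$ the operator $L$ is well known. It expresses Ross's reduction to a discounted problem [10]; see Hernández-Lerma [3, Chapter 3] and Kara and Yüksel [5, §2.2.1]. Our contribution is to make the subtraction once in $m$ steps and to read the convergence of White's whole sequence from it. We have not seen this done elsewhere.

Section 2 fixes the notation. Section 3 treats measurable selection, optimal stationary policies and policy improvement, the last without the ergodic theorem used in [4]. Section 4 contains the contraction and its two consequences. The proof of the main theorem uses only Lemmas 1 and 3.

## 2. Notation and the optimization problem.

The state space $S$ is a non-empty Borel subset of a Polish space. Let $M(S)$ be the set of bounded Borel functions on $S$, with the supremum norm $\|\cdot\|$, and let $C_1(S)$ be the subset of upper semi-continuous (u.s.c.) functions. Uniform limits preserve upper semi-continuity, so $C_1(S)$ is a complete metric space. The unit mass at $s$ is written $\delta(s)$.

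As in [4], we assume throughout that

- the action space $A$ is a non-empty compact metric space;
- $r$ is bounded and u.s.c. on $S\times A$;
- $q(\cdot\mid s,a)$ is a transition law, weakly continuous in $(s,a)$.

A *decision rule* is a Borel map $f:S\to A$. For $u\in M(S)$ put

$$qu(s,a)=\int_S u(s')\,q(ds'\mid s,a),\qquad P_fu(s)=qu(s,f(s)),\qquad T_fu(s)=r(s,f(s))+P_fu(s).$$

The operator $T_f$ is monotone. On $C_1(S)$, where Lemma 1 will show that $T$ is well defined, we have directly from the definitions

$$T_fu\le Tu,\qquad T(u+c)=Tu+c\quad(c\text{ constant}),\qquad \|Tu-Tu'\|\le\|u-u'\|. \tag{2}$$

A *policy* $\pi$ chooses each action by a Borel conditional distribution given the history. The stationary policy that always uses $f$ is written $f^{(\infty)}$. Let $E_\pi$ denote expectation for the process $s_1,a_1,s_2,a_2,\dots$, regarded as a function of $s_1$. For $0\le\beta\le1$ set

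$$I_n^\beta(\pi)=E_\pi\sum_{k=1}^n\beta^{k-1}r(s_k,a_k),\qquad J(\pi)=\liminf_{n\to\infty}\frac1n I_n^1(\pi),$$

and for $\beta<1$ set $I^\beta(\pi)=\lim_n I_n^\beta(\pi)$. A policy is *optimal* if it maximizes $J$ at every initial state.

Besides elementary integration theory, we use three textbook facts.

- A contraction of a non-empty complete metric space has a unique fixed point, which attracts every orbit.
- If probabilities $\mu_n$ on a metric space converge weakly to $\mu$, then $\limsup\mu_n(B)\le\mu(B)$ for every closed set $B$.
- Every non-empty compact metric space is a continuous image of the Cantor set $K\subset[0,1]$ (see [6, Theorem 4.18]).

## 3. Optimal stationary policies and policy improvement.

The first lemma is known (Maitra [7]). We prove it by taking the least maximizer in the Cantor set, a classical device for constructing Borel sections (cf. [8, Chapter I]).

**LEMMA 1.** *If $u\in C_1(S)$, then $Tu\in C_1(S)$, and $Tu=T_fu$ for some decision rule $f$.*

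PROOF. After adding a constant we may suppose that $0\le u\le c$. Then

$$qu(s,a)=\int_0^c q(\{u\ge t\}\mid s,a)\,dt .$$

The sets $\{u\ge t\}$ are closed, so $qu$ is u.s.c. by weak continuity and Fatou's lemma.

Let $\psi$ map $K$ continuously onto $A$. The function $F(s,x)=(r+qu)(s,\psi(x))$ is bounded and u.s.c. on $S\times K$. For $0\le t\le1$ put

$$F_t(s)=\max\{F(s,x):x\in K,\ x\le t\}.$$

Each $F_t$ is u.s.c. Indeed, let $s_n\to s$, and pass to a subsequence along which $F_t(s_n)$ tends to its upper limit and the maximizers tend to some $x\le t$. That upper limit is at most $F(s,x)\le F_t(s)$. In particular $Tu=F_1\in C_1(S)$.

The maximizers of $F(s,\cdot)$ form a non-empty compact set. Let $\tau(s)$ be its least element. Since $\{\tau\le t\}=\{F_t=F_1\}$, the map $\tau$ is Borel, and $f=\psi\circ\tau$ is the required rule. ∎

The second lemma is the usual telescoping identity, as used by Ross [10]. It holds for any transition law, continuous or not.

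**LEMMA 2.** *Let $v\in M(S)$, $0\le\beta\le1$ and $d(s,a)=r(s,a)+\beta\,qv(s,a)-v(s)$. For every policy $\pi$,*

$$I_n^\beta(\pi)=v-\beta^nE_\pi v(s_{n+1})+\sum_{k=1}^n\beta^{k-1}E_\pi d(s_k,a_k). \tag{3}$$

PROOF. Substitute $E_\pi\,qv(s_k,a_k)=E_\pi v(s_{k+1})$ in the last sum. The terms containing $v$ cancel. ∎

**THEOREM 1.** *Suppose that a constant $g$ and a function $v\in C_1(S)$ satisfy (1). Then there is a decision rule $f^*$ attaining the maximum in (1) at every state. For any such rule and any policy $\pi$,*

$$J(\pi)\le g=J(f^{*(\infty)}).$$

PROOF. Lemma 1 provides $f^*$. In Lemma 2 with $\beta=1$ we have $d\le g$, with equality when $a=f^*(s)$. Hence

$$I_n^1(\pi)\le ng+2\|v\|,\qquad |I_n^1(f^{*(\infty)})-ng|\le2\|v\|.$$

Divide by $n$ and let $n\to\infty$. ∎

Policy improvement is studied in [4] under two assumptions.

**Assumption (I).** For each decision rule $f$ there are a finite measure $\varphi_f$, a Borel set $C_f$ with $\varphi_f(C_f)>0$, an integer $l_f\ge1$ and a number $\delta_f>0$ with the following property. From every initial state, the $\varphi_f$-absolutely continuous part of the $l_f$-step law under $f^{(\infty)}$ has density at least $\delta_f$ on $C_f$.

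**Assumption (II).** For each decision rule $f$ there are a constant $g$ and a function $v\in C_1(S)$ with $g+v=T_fv$.

Fix $f$ and such a pair $g,v$, and let $\tilde S$ be the Borel set $\{T_fv=Tv\}$. An *improvement* of $f$ is a decision rule $f'$ that equals $f$ on $\tilde S$ and satisfies $T_{f'}v>T_fv$ off $\tilde S$. One exists by Lemma 1.

**THEOREM 2.** *Assume (I) and (II). If $\tilde S=S$, then $f^{(\infty)}$ is optimal. Every improvement $f'$ satisfies $J(f'^{(\infty)})\ge J(f^{(\infty)})$, and the inequality is strict at every state if $\varphi_{f'}(C_{f'}\setminus\tilde S)>0$.*

PROOF. If $\tilde S=S$, then (1) holds and Theorem 1 applies.

In general, take $\beta=1$ in Lemma 2. Since $d(s,f(s))=g$, we get $J(f^{(\infty)})=g$. Also $d(s,f'(s))=g+h(s)$, where $h=T_{f'}v-T_fv$ is zero on $\tilde S$ and positive elsewhere. Write $l=l_{f'}$. By (I),

$$P_{f'}^{\,l}h\ \ge\ c:=\delta_{f'}\int_{C_{f'}}h\,d\varphi_{f'},$$

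and therefore $P_{f'}^{\,k}h\ge c$ for all $k\ge l$. Now (3) gives, for $n\ge l$,

$$I_n^1(f'^{(\infty)})\ge ng+(n-l)c-2\|v\|.$$

Thus $J(f'^{(\infty)})\ge g+c$. Finally $c\ge0$, and $c>0$ when $\varphi_{f'}(C_{f'}\setminus\tilde S)>0$. ∎

## 4. Reduction to a contraction and the successive approximations.

For decision rules $f_1,\dots,f_m$, let $q^{(m)}(\cdot\mid s;f_1,\dots,f_m)$ be the law of the state reached from $s$ by using these rules in turn. Its operator is $P_{f_1}\cdots P_{f_m}$. Our $m$ is the $\nu+1$ of [4].

**Assumption (III)′.** There are an integer $m\ge1$, a number $0<\alpha\le1$ and a state $s_0$ such that

$$q^{(m)}(\{s_0\}\mid s;f_1,\dots,f_m)\ge\alpha$$

for all $s\in S$ and all decision rules $f_1,\dots,f_m$.

**Assumption (III)** is the case $m=1$, namely $q(\{s_0\}\mid s,a)\ge\alpha$ for all $s$ and $a$.

The next proof follows Blackwell's argument for discounted problems [1], with missing mass in the role of the discount.

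**LEMMA 3.** *Under (III)′, the operator $Lu=T^mu-\alpha u(s_0)$ maps $C_1(S)$ into itself, and*

$$\|Lu-Lu'\|\le(1-\alpha)\|u-u'\|,\qquad u,u'\in C_1(S).$$

PROOF. The first assertion follows from Lemma 1. Applying that lemma to $u,Tu,\dots,T^{m-1}u$, we obtain rules with $T^mu=T_{f_1}\cdots T_{f_m}u$. For the same rules, $T^mu'\ge T_{f_1}\cdots T_{f_m}u'$ by (2) and monotonicity. The rewards cancel on subtraction, leaving

$$Lu(s)-Lu'(s)\le\int_S(u-u')\,d\big[q^{(m)}(\cdot\mid s;f_1,\dots,f_m)-\alpha\delta(s_0)\big].$$

By (III)′ the measure in brackets is non-negative and has mass $1-\alpha$. The right side is therefore at most $(1-\alpha)\|u-u'\|$. Interchanging $u$ and $u'$ finishes the proof. ∎

From now on $w\in C_1(S)$ denotes the fixed point of $L$.

Under (III), define a transition law $q'$ by $q=\alpha\delta(s_0)+(1-\alpha)q'$, taking $q'=q$ if $\alpha=1$. The *modified process* is $(S,A,q',r)$ with discount factor $1-\alpha$.

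**THEOREM 3.** *Under (III), the optimal discounted reward of the modified process is $w$, and it is attained by a stationary policy. The pair*

$$g=\alpha w(s_0),\qquad v=w-w(s_0)$$

*solves (1). The original process has optimal average reward $\alpha w(s_0)$ and an optimal stationary policy, given by any decision rule attaining the maximum in (1).*

PROOF. Put $\beta=1-\alpha$. As $m=1$, the equation $Lw=w$ says that

$$d(s,a):=r(s,a)+\beta\,q'w(s,a)-w(s)=r(s,a)+qw(s,a)-\alpha w(s_0)-w(s)$$

has maximum $0$ over $a$ at each state. By Lemma 1, some rule $f^*$ attains this maximum. Apply (3) to $w$ in the modified process and let $n\to\infty$. The discounted reward of every policy is at most $w$, and that of $f^{*(\infty)}$ equals $w$.

The equation $Lw=w$ also reads $Tw=w+\alpha w(s_0)$, which by (2) is (1) for the stated pair. Theorem 1 gives the rest. ∎

We come to the main theorem. Iwamoto starts from $v_0(s)=\max_a r(s,a)$, which is $T0\in C_1(S)$. We allow any starting function in $C_1(S)$.

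**THEOREM 4.** *Assume (III)′. Then (1) has exactly one solution $\{g,v\}$ with $v\in C_1(S)$ and $v(s_0)=0$. For any $v_0\in C_1(S)$, the sequences*

$$V_n=Tv_{n-1},\qquad g_n=V_n(s_0),\qquad v_n=V_n-g_n\qquad(n\ge1)$$

*satisfy $g_n\to g$ and $\|v_n-v\|\to0$, both at a geometric rate.*

PROOF. Put $v=w-w(s_0)$. Let $n\ge m$, and write $n=km+j$ with $0\le j<m$. Since $T$ commutes with the addition of constants, both $v_n$ and $L^kv_j$ differ from $T^nv_0$ by a constant. As $v_n(s_0)=0$, it follows that

$$v_n=L^kv_j-(L^kv_j)(s_0).$$

Hence, by Lemma 3,

$$\|v_n-v\|\le2\|L^kv_j-w\|\le2(1-\alpha)^k\max_{0\le i<m}\|v_i-w\|.$$

Put $g=Tv(s_0)$. By (2), both $\|V_n-Tv\|$ and $|g_n-g|$ are at most $\|v_{n-1}-v\|$. Letting $n\to\infty$ in $g_n+v_n=V_n$ gives $g+v=Tv$.

If $\{\bar g,\bar v\}$ is any solution with $\bar v\in C_1(S)$ and $\bar v(s_0)=0$, the sequences started from $\bar v$ are constantly $\bar g$ and $\bar v$. So $\bar g=g$ and $\bar v=v$. ∎

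**COROLLARY.** *Under (III)′ there is an optimal stationary policy, and the optimal average reward is $\alpha w(s_0)/m$.*

PROOF. Apply Theorem 1 to the solution in Theorem 4. The value follows from $w+mg=T^mw=w+\alpha w(s_0)$. ∎

We end by showing that the decision rules in (III)′ cannot be replaced by actions fixed in advance.

**EXAMPLE.** Let $S=\{0,1,2\}$, $A=\{1,2\}$ and $s_0=0$. State $0$ is absorbing and has reward $0$. In a state $i\in\{1,2\}$ the reward is $1$. There, action $i$ leads to $1$ or $2$ with probability $\frac12$ each, and the other action leads to $0$.

Fix two actions $a_1,a_2$. After the first step the system is either at $0$ or uniformly distributed on $\{1,2\}$. In the latter case $a_2$ sends it to $0$ with probability $\frac12$. Thus

$$q^{(2)}(\{0\}\mid s;a_1,a_2)\ge\tfrac12\qquad\text{for all } s\in S,\ a_1,a_2\in A.$$

Nevertheless (1) has no solution. At state $0$ it forces $g=0$. It then gives $v(i)\ge1+\frac12\big(v(1)+v(2)\big)$ for $i=1,2$, and adding these two inequalities yields a contradiction. The approximations also diverge: from $v_0=\max_a r$ we get $v_n(1)=v_n(2)=n+1$.
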